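\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tS}{\widetilde S}
\newcommand{\td}{\widetilde d}
\newcommand{\tg}{\widetilde g}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{Decoupling for Markov Random Fields}}
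\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=(X_1,\dots,X_n)$ have an arbitrary joint law. Form $\tX$ by redrawing all coordinates at once and independently, each from its conditional law given the others. We show that this parallel Gibbs update satisfies decoupling inequalities, although there is no filtration. For $S=\sum_i f_i(X_i)$ and $\tS=\sum_i f_i(\tX_i)$,
\[
\Var S\le \tfrac43\Var\tS,\qquad \|S\|_p\le 15\,\|\tS\|_p\quad(p\ge2).
\]
The constant $4/3$ and the range $p\ge2$ are optimal, and we find the optimal exponent in the corresponding exponential inequality. Nothing is assumed about the interaction graph or the strength of the dependence. A companion inequality holds for every convex function in every dimension. It implies that, for every class of bounded functions, the worst uniform error of $n$ observations with Dobrushin coefficient $\alpha$ equals that of $(1-\alpha)n$ independent observations, up to absolute constants.
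\end{abstract}

\section{Introduction}

Markov random fields are the standard models of dependence in statistical physics, spatial statistics and Bayesian computation \cite{Besag}. For a field $X=(X_1,\dots,X_n)$, a basic problem is to bound the fluctuations of an additive statistic
\[
S=\sum_{i=1}^n f_i(X_i).
\]

When the index is time, decoupling theory \cite{dlPG} compares $S$ with a sum of conditionally independent terms, the $i$th of which is drawn from the law of $f_i(X_i)$ given the past. Hitczenko \cite{Hit} compared all moments with one absolute constant, de la Pe\~na \cite{dlP} compared exponential moments, and de la Pe\~na, Yao and Alemayehu \cite{dlPYA} obtained the sharp factor $2$ for second moments. Bou-Rabee and de la Pe\~na \cite{BRdlP} observed that for a Markov chain the decoupled sequence can be simulated, by applying the update map with fresh randomness along the realized path. They used it to bound the error of Markov chain Monte Carlo.

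A random field has no natural past. If an order is imposed, the law of $X_i$ given its predecessors involves integration over all later sites and is usually unavailable. What a model specifies, and what a Gibbs sampler uses, is the law of $X_i$ given \emph{all} other sites. We show that these laws support a decoupling theory of their own.

\subsection{Representation via Full Conditionals}

Let $\Sp$ be a standard Borel space with at least two points, and let $X$ take values in $\Sp^n$. Write $X_{-i}=(X_j)_{j\ne i}$. For each $i$ fix a kernel $\mu_i(\cdot\mid x)$, not depending on $x_i$, that is a version of the law of $X_i$ given $X_{-i}$. Let $\E_i$ denote integration of the $i$th coordinate against this kernel, so that $\E_i$ is conditional expectation given $X_{-i}$. Choose measurable maps $\Phi_i$ with $\Phi_i(x,U)\sim\mu_i(\cdot\mid x)$ for $U$ uniform on $[0,1]$.

\paragraph{Examples.}
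\begin{enumerate}
\item \textbf{Gibbs measures and posteriors.} If $X$ has density proportional to $e^{-H}$, then $\Phi_i$ is the Gibbs update at site $i$. It does not involve the normalizing constant.
\item \textbf{Markov chains.} If $X$ is a path of a Markov chain, $\Phi_i$ samples the bridge between $X_{i-1}$ and $X_{i+1}$.
\item \textbf{P\'olya urns \cite{BM}.} Here $\mu_i(\cdot\mid x)=(c\nu+\sum_{j\ne i}\delta_{x_j})/(c+n-1)$, where $c>0$ and $\nu$ is a probability measure. Every pair of sites interacts.
\end{enumerate}
The complete interaction graph is allowed, so every joint law is covered.

\subsection{Gibbs-Decoupled Field}

We take the tangent draw of \cite{BRdlP} once for each coordinate, always from the same backbone state $X$.

\begin{definition}[Gibbs-decoupled field]
Let $\widetilde U_1,\dots,\widetilde U_n$ be independent uniform variables, independent of $X$. The Gibbs-decoupled field is
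\[
\tX_i=\Phi_i(X,\widetilde U_i),\qquad 1\le i\le n.
\]
\end{definition}

Throughout, we write
\[
\xi_i=f_i(X_i),\qquad S=\sum_i\xi_i,\qquad \tS=\sum_i f_i(\tX_i),\qquad A=\sum_i\E_i\xi_i .
\]
Given $X$, the variable $\tS$ is a sum of independent terms with mean $A$.

\subsection{Main results}

The first theorem gives counterparts of the three inequalities quoted above.

\begin{theorem}[Decoupling without a filtration]\label{thm:main}
Let $X$ have any law and let the $f_i$ be real-valued.
\begin{enumerate}[label=(\alph*)]
\item If every $\xi_i\in L^2$, then $\Var S\le\frac43\Var\tS$.
\item If $p\ge2$ and every $\xi_i\in L^p$, then
\[
\|S\|_p\le\|A\|_p+7\,\|\tS-A\|_p\le15\,\|\tS\|_p .
\]
\item If every $\xi_i$ has finite exponential moments of all orders, then for $0\le x\le\sqrt2-1$,
\[
\E e^{xS}\le\Bigl(\max\{\E e^{\tS},\E e^{-\tS}\}\Bigr)^{1-\sqrt{1-2x-x^2}} .
\]
\end{enumerate}
The constant in (a) is optimal. For $0<p<2$ there is no finite $C_p$ such that $\|S\|_p\le C_p\|\tS\|_p$ always holds. The exponent in (c) is optimal for every $x\in(0,\sqrt2-1]$, and no finite exponent works for larger $x$.
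\end{theorem}

To our knowledge these inequalities are new. If the interaction graph can be properly coloured with few colours, Besag's coding argument \cite{Besag} treats one colour at a time, with a constant that grows with the number of colours. Theorem~\ref{thm:main} has no such dependence.

The closest method is Chatterjee's use of exchangeable pairs \cite{Chat}; see also \cite{MJCFT}. Our proofs start, as his do, from an integration by parts for the Gibbs sampler. That method leads to the square function of the realized differences $f_i(X_i)-f_i(\tX_i)$, which the decoupled fluctuation $\tS-A$ does not control (Remark~\ref{rem:parity}). In (b), by contrast, any moment bound for independent sums can be applied to $\tS-A$ conditionally on $X$.

The second theorem concerns vector-valued statistics. It also allows the residuals $\xi_i-\E_i\xi_i$ to be replaced by any conditionally centered variables, which will let us remove the term $A$.

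\begin{theorem}[Convex comparison in every dimension]\label{thm:convex}
Let $X$ have any law. Let $\xi_i=f_i(X_i)$ and $g_i=g_i(X)$ be integrable and $\R^k$-valued, with $\E_ig_i=0$. Let $\eta_i$ be independent Bernoulli variables with means $\theta_i\in(0,1)$, independent of $X$. Then for every convex $\varphi:\R^k\to\R$,
\[
\E\varphi(S)\le\E\varphi\Bigl(S-\sum_ig_i+\sum_i(\eta_i-\theta_i)\Bigl(\frac{\xi_i}{\theta_i}+\frac{g_i}{1-\theta_i}\Bigr)\Bigr).
\]
\end{theorem}

Here conditioning on all other sites is essential. With martingale differences in place of the $g_i$ the inequality is false, even for stationary reversible chains (Section~\ref{sec:limits}).

Our main application is a comparison with fully independent samples. For a countable class $\F$ of bounded measurable functions on $\Sp$, put $\|\rho\|_\F=\sup_{f\in\F}|\rho(f)|$ and
\[
\Delta_m(\F)=\sup_\nu\E\|\widehat\nu_m-\nu\|_\F ,
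\]
where $\widehat\nu_m$ is the empirical measure of $m$ independent draws from the probability measure $\nu$. Let $\widehat\mu_n=n^{-1}\sum_i\delta_{X_i}$. Dobrushin's matrix \cite{Dob} is
\[
C_{ij}=\sup\{|\mu_i(B\mid x)-\mu_i(B\mid y)|:\ x_{-j}=y_{-j},\ B\subset\Sp\text{ measurable}\}.
\]
Fix any $r\in[1,\infty]$, and let $\mathcal D_n(\alpha)$ consist of the fields with $\|C\|_{\ell^r\to\ell^r}\le\alpha$. The case $r=\infty$ is Dobrushin's classical condition.

\begin{theorem}[Effective sample size]\label{thm:ess}
Let $n\ge2$, $0<\alpha<1$ and $m=\lceil(1-\alpha)n\rceil$. For every class $\F$ as above,
\[
\tfrac12\,\Delta_m(\F)\le\sup_{X\in\mathcal D_n(\alpha)}\E\|\widehat\mu_n-\E\widehat\mu_n\|_\F\le200\,\Delta_m(\F).
\]
\end{theorem}

Every distribution-free bound on the expected supremum of an empirical process therefore transfers to these fields, with no logarithmic loss and with the optimal dependence on $\alpha$. For a single function, concentration under Dobrushin-type conditions is classical \cite{Kul,Wu}. Dagan, Daskalakis, Dikkala and Jayanti \cite{DDDJ} proved learnability under Dobrushin's condition, but their complexity bounds for uniform convergence required a stronger condition on logarithmic influences. Uniform convergence for VC classes under Dobrushin dependence was recently established in \cite{UC}, and we claim no novelty for that case. Theorem~\ref{thm:ess} determines the answer class by class. Its upper bound also holds beyond the Dobrushin regime (Theorem~\ref{thm:response}).

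\section{Gibbs Decoupling for Random Fields}

We first record the property that replaces tangency. Let $X^{(i)}$ be $X$ with its $i$th coordinate replaced by $\tX_i$, and write $\tE=\E[\,\cdot\mid X]$. Put
\[
d_i=\xi_i-\E_i\xi_i,\qquad \td_i=f_i(\tX_i)-\E_i\xi_i,\qquad S^{(i)}=S-\xi_i+f_i(\tX_i).
\]

\begin{lemma}[Conditional independence and marginals]\label{lem:basic}
Given $X$, the configurations $X^{(1)},\dots,X^{(n)}$ are independent, and $\tE\,G(X^{(i)})=\E_iG(X)$ for integrable $G(X)$. In particular, each $X^{(i)}$ has the law of $X$. Moreover,
\[
S-\E_iS=d_i,\qquad S^{(i)}-\tE S^{(i)}=\td_i,\qquad \tS-A=\sum_i\td_i .
\]
\end{lemma}

\begin{proof}
Given $X$, the configuration $X^{(i)}$ is a function of $\widetilde U_i$, and its $i$th coordinate has law $\mu_i(\cdot\mid X)$. This proves the first assertions. The identities hold because $\xi_j$ is a function of $X_{-i}$ for $j\ne i$.
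\end{proof}

The $d_i$ need not be orthogonal, so in general they are not martingale differences in any order.

\section{Variance and Moment Comparison}

This section proves the inequalities of Theorem~\ref{thm:main}. Their optimality is shown in Section~\ref{sec:cases}.

\subsection{Variance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Subtracting a constant from $f_1$, assume $\E S=\E\tS=0$. By Lemma~\ref{lem:basic},
\[
\E(\tS-A)^2=\sum_i\E d_i^2=\sum_i\E[Sd_i]=\E[S(S-A)].
\]
Since $A=\tE\tS$, it follows that
\begin{equation}\label{eq:var}
\E\tS^2=\E A^2+\E[S(S-A)]=\tfrac34\E S^2+\E\bigl(A-\tfrac12S\bigr)^2 .
\end{equation}
The last term is nonnegative.
\end{proof}

\subsection{Higher Moments}

We prove a more flexible form of (b).

\begin{theorem}[Moment comparison]\label{thm:moment}
Let $p\ge2$, and let $\xi_i$ and $g_i=g_i(X)$ belong to $L^p$, with $\E_ig_i=0$. Put $\tg_i=g_i(X^{(i)})$. Then
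\[
\|S\|_p\le\Bigl\|S-\sum_ig_i\Bigr\|_p+7\max\Bigl\{\Bigl\|\sum_i\td_i\Bigr\|_p,\ \Bigl\|\sum_i\tg_i\Bigr\|_p\Bigr\}.
\]
\end{theorem}

Taking $g_i=d_i$ gives the first inequality in Theorem~\ref{thm:main}(b). The second follows from $\|A\|_p\le\|\tS\|_p$.

To bound the decoupled sum from below, we test it against a product of densities, one for each site. The use of products is in the spirit of Lata{\l}a's estimate for independent sums \cite{Lat}. The next lemma supplies the factors, and it is where $p\ge2$ is essential.

\begin{lemma}[A one-site density]\label{lem:density}
Let $p\ge2$, $q=p/(p-1)$ and $Y\in L^p$. Put $b=\E Y_+^{p-1}$ and $c=\E[(Y-\E Y)Y_+^{p-1}]\ge0$. For $T>0$ with $T\ge b$, the variable
\[
Z=1+(Y_+^{p-1}-b)/T
\]
satisfies $Z\ge0$, $\E Z=1$ and $\E Z^q\le1+c/T^q$.
\end{lemma}

\begin{proof}
Only the last claim needs proof. Let $W=Y_+^{p-1}-b$ and $G(T)=\E(T+W)^q-T^q$ for $T\ge b$. Since $T+W\ge0$ and $0<q-1\le1$, Jensen's inequality gives
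\[
G'(T)=q\bigl(\E(T+W)^{q-1}-T^{q-1}\bigr)\le0 .
\]
Also $\E Y\le b^{1/(p-1)}=b^{q-1}$. Hence
\[
G(T)\le G(b)=\E Y_+^p-b^q\le\E Y_+^p-b\,\E Y=c .
\]
Divide by $T^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Define the functions of $X$
\[
N=\Bigl(\tE\Bigl|\sum_i\td_i\Bigr|^p\Bigr)^{1/p},\qquad N_g=\Bigl(\tE\Bigl|\sum_i\tg_i\Bigr|^p\Bigr)^{1/p},
\]
and the functions of $X_{-i}$
\[
\beta_i=(\E_iS_+^{p-1})^{1/(p-1)},\qquad \rho_i=(\E_i|d_i|^p)^{1/p},
\]
\[
c_i=\E_i[d_iS_+^{p-1}],\qquad \gamma_i=\E_i[g_iS_+^{p-1}].
\]
Given $X$, the $\td_i$ are independent and centered, so $\rho_i\le N$ by Jensen's inequality. If $\rho_i=0$ or $\beta_i=0$, then $\gamma_i=0$. Terms carrying a factor $(\gamma_i)_+=0$ are read as zero below.

\paragraph{Step 1: A bound for fixed $X$.}
We claim that
\begin{equation}\label{eq:step1}
\sum_i\frac{(\gamma_i)_+}{\max(\beta_i,3N)^{p-1}}\le2N_g .
\end{equation}
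Condition on $X$. We may assume $N>0$. For $t>0$ let
\[
T_i=\max(\beta_i,t)^{p-1},\qquad \Psi(t)=\sum_i c_i/T_i ,
\]
and let $Z_i$ be the density of Lemma~\ref{lem:density} for $Y=S^{(i)}$ and $T=T_i$. The triples $(Z_i,\td_i,\tg_i)$ are independent, and
\[
\tE[Z_i\td_i]=c_i/T_i,\qquad \tE[Z_i\tg_i]=\gamma_i/T_i .
\]
For $I\subset\{1,\dots,n\}$ put $Z_I=\prod_{i\in I}Z_i$. Since $T_i^q\ge tT_i$, the lemma gives
\begin{equation}\label{eq:Z}
(\tE Z_I^q)^{1/q}\le e^{\Psi(t)/t}.
\end{equation}
With $I=\{1,\dots,n\}$, H\"older's inequality yields
\[
\Psi(t)=\tE\Bigl[Z_I\sum_i\td_i\Bigr]\le Ne^{\Psi(t)/t}.
\]
As $e^{2/3}<2$, this rules out $\Psi(t)=2N$ for every $t\ge3N$. The function $\Psi$ is continuous and tends to zero at infinity, so $\Psi(3N)<2N$.

Now take $t=3N$ and $I=\{i:\gamma_i>0\}$. The left side of \eqref{eq:step1} equals $\tE[Z_I\sum_i\tg_i]$. By \eqref{eq:Z} it is at most $e^{2/3}N_g\le2N_g$.

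\paragraph{Step 2: Removing the denominators.}
Let $H=\max(S_+,6N)$. We claim that on $\{\gamma_i>0\}$,
\begin{equation}\label{eq:step2}
\E_i\Bigl[\Bigl(\frac{H}{\max(\beta_i,3N)}\Bigr)^{p-1}\Bigr]\ge\frac79 .
\end{equation}
If $\beta_i\le3\rho_i$, then $\beta_i\le3N$ and the ratio is at least $2$.

Suppose that $\beta_i>3\rho_i$. Whatever the value of $N$, the ratio is at least $\min(S_+/\beta_i,2)$. Since $\E_iS\le\beta_i$, on $\{S>2\beta_i\}$ we have $S\le2d_i$, and thus $S^{p-1}\le(2d_i)^p/(2\beta_i)$. Therefore
\[
\E_i\min(S_+/\beta_i,2)^{p-1}\ge1-\frac{\E_i[S_+^{p-1};S>2\beta_i]}{\beta_i^{p-1}}\ge1-\frac12\Bigl(\frac{2\rho_i}{\beta_i}\Bigr)^p\ge\frac79 .
\]
This proves \eqref{eq:step2}. Multiply it by $(\gamma_i)_+$, which is a function of $X_{-i}$. Taking expectations, summing over $i$ and using \eqref{eq:step1}, we obtain
\begin{equation}\label{eq:plus}
\sum_i\E[g_iS_+^{p-1}]\le\tfrac{18}7\,\E[N_gH^{p-1}]\le\tfrac{18}7\,\E\bigl[N_g\bigl(S_+^{p-1}+(6N)^{p-1}\bigr)\bigr].
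\end{equation}

\paragraph{Step 3: Conclusion.}
Let $v=\max\{\|N\|_p,\|N_g\|_p\}$, the maximum in the statement. We may assume $\|S\|_p>7v$. Apply \eqref{eq:plus} also to $-S$ and $-g_i$. Since $|S|^p=S(S_+^{p-1}-S_-^{p-1})$, H\"older's inequality gives
\[
\|S\|_p^p\le\Bigl\|S-\sum_ig_i\Bigr\|_p\|S\|_p^{p-1}+\tfrac{18}7\,v\bigl(\|S\|_p^{p-1}+2(6v)^{p-1}\bigr).
\]
Here $(6v)^{p-1}\le\frac67\|S\|_p^{p-1}$, and $\frac{18}7\cdot\frac{19}7<7$. Dividing by $\|S\|_p^{p-1}$ finishes the proof.
\end{proof}

\begin{corollary}[Rosenthal's inequality for arbitrary fields]
There is an absolute constant $K$ such that, for $p>2$ and $\xi_i\in L^p$,
\[
\|S\|_p\le\|A\|_p+\frac{Kp}{\log p}\Bigl(\Bigl\|\sum_i\E_id_i^2\Bigr\|_{p/2}^{1/2}+\Bigl(\sum_i\E|d_i|^p\Bigr)^{1/p}\Bigr).
\]
\end{corollary}

\begin{proof}
For independent centered summands this is the theorem of Johnson, Schechtman and Zinn \cite{JSZ}, who also show that the order $p/\log p$ is optimal. Apply it to $\sum_i\td_i$ given $X$, and use Theorem~\ref{thm:main}(b).
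\end{proof}

\begin{remark}[The realized square function]\label{rem:parity}
Let $X\in\{-1,1\}^n$ have product $-1$ with probability $\delta$, and let it be uniform given its product. Take $f_i(y)=y$. As $\delta\to0$,
\[
\Bigl\|\Bigl(\sum_i(X_i-\tX_i)^2\Bigr)^{1/2}\Bigr\|_p\ge(2-o(1))\sqrt n\,\delta^{1/p},\qquad \|\tS-A\|_p\sim2(n\delta)^{1/p}.
\]
For $p>2$ the ratio is unbounded in $n$. This is why the proof above works with conditional laws and avoids realized increments.
\end{remark}

\subsection{Exponential Moments}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By Lemma~\ref{lem:basic} and H\"older's inequality, $\sum_i|f_i(X_i)|$ and $\sum_i|f_i(\tX_i)|$ have all exponential moments. By truncation and dominated convergence we may therefore assume that the $f_i$ are bounded. Put
\[
\psi(x)=\log\E e^{xS},\qquad \Lambda(t)=\sum_i\log\E_ie^{t\xi_i},\qquad L=\max_\pm\log\E e^{\pm\tS}.
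\]
Conditional independence gives $\E e^{\Lambda(t)}=\E e^{t\tS}$.

Let $\E^x$ be expectation under the density $e^{xS-\psi(x)}$. Under this law the conditional mean of $\xi_i$ given $X_{-i}$ is $\E_i[\xi_ie^{x\xi_i}]/\E_ie^{x\xi_i}$. Hence
\[
\psi'(x)=\E^xS=\E^x\Lambda'(x).
\]
The function $\Lambda$ is convex and $\Lambda(0)=0$. For $0\le x\le1$ this implies $\Lambda(x)\ge-x\Lambda(-1)$, and so
\[
(1-x)\Lambda'(x)\le\Lambda(1)-\Lambda(x)\le\Lambda(1)+x\Lambda(-1).
\]
By Jensen's inequality, $\E^x[\Lambda(\pm1)-xS+\psi(x)]\le\log\E e^{\Lambda(\pm1)}\le L$. Combining these facts,
\[
(1-x)\psi'(x)\le(1+x)\bigl(L+x\psi'(x)-\psi(x)\bigr).
\]
With $Q(x)=1-2x-x^2$, this reads $Q\psi'\le-\frac12Q'\,(L-\psi)$. Thus $(L-\psi)/\sqrt Q$ is nondecreasing on $[0,\sqrt2-1)$. Its value at zero is $L$, so $\psi\le(1-\sqrt Q)L$. The endpoint follows by continuity.
\end{proof}

\section{Convex Comparison}

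The proof of Theorem~\ref{thm:convex} splits the sites at random, a device familiar from the decoupling of quadratic forms \cite{BT}. The selected sites estimate $S$ without bias. The remaining sites contribute a term that is centered given the selected ones.

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let
\[
Y=\sum_i\frac{\eta_i}{\theta_i}\,\xi_i,\qquad Y'=\sum_i\frac{1-\eta_i}{1-\theta_i}\,g_i .
\]
Since $\E[Y\mid X]=S$, we have $\E\varphi(S)\le\E\varphi(Y)$.

Now condition on $\eta$ and on the $X_j$ with $\eta_j=1$. This determines $Y$. If $\eta_i=0$, all the revealed coordinates belong to $X_{-i}$, so $g_i$ has conditional mean zero. Hence $Y'$ has conditional mean zero, and $\E\varphi(Y)\le\E\varphi(Y-Y')$. Expanding $Y-Y'$ gives the expression in the statement.
\end{proof}

For fields whose conditional probabilities are bounded below, the selectors can be replaced by the decoupled field itself.

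\begin{corollary}[Finite energy]
Suppose that $\Sp$ is finite and that $\mu_i(y\mid x)\ge\lambda>0$ for all $i,x,y$. Then for $\R^k$-valued $f_i$ and every convex $\varphi$,
\[
\E\varphi(S)\le\E\varphi\bigl(A+2\lambda^{-1}(\tS-A)\bigr).
\]
\end{corollary}

\begin{proof}
Fix $o\in\Sp$. After translating $\varphi$ we may assume $f_i(o)=0$. Theorem~\ref{thm:convex} with $g_i=d_i$ and $\theta_i=\frac12$ gives
\[
\E\varphi(S)\le\E\varphi\Bigl(A+\sum_i\eps_i(\xi_i+d_i)\Bigr),
\]
where the $\eps_i$ are independent symmetric signs. Given $X$, the function
\[
h_i(y)=\frac\lambda2\Bigl(\frac{2\cdot\one\{y=X_i\}}{\mu_i(X_i\mid X)}-\frac{\one\{y=o\}}{\mu_i(o\mid X)}-1\Bigr)
\]
satisfies $|h_i|\le1$, $\tE h_i(\tX_i)=0$ and $\tE[h_i(\tX_i)\td_i]=\frac\lambda2(\xi_i+d_i)$. Given $(X,\tX)$, draw independent signs $\eps_i$ with means $h_i(\tX_i)$. Given $X$ alone they are independent and symmetric, and $\E[\td_i\mid X,\eps]=\frac\lambda2\eps_i(\xi_i+d_i)$. Apply Jensen's inequality.
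\end{proof}

\section{Consequences for uniform error bounds}

We now choose the $g_i$ from the Poisson equation of the random-scan Gibbs sampler $P=n^{-1}\sum_i\E_i$. For a bounded function $G$ on $\Sp^n$, let
\[
\osc_iG=\sup\{|G(x)-G(y)|:x_{-i}=y_{-i}\}.
\]
With $S_f(x)=\sum_jf(x_j)$, define the \emph{response time} of site $i$ by
\[
\tau_i=\sup_{0\le f\le1}\ \frac1n\sum_{k\ge0}\osc_i(P^kS_f).
\]
To bound $\tau_i$, it suffices to couple two samplers whose initial states differ only at $i$, and to integrate the expected number of disagreeing sites over time, measured in sweeps.

\begin{theorem}[Comparison with independent samples]\label{thm:response}
Let $1\le\tau<\infty$ satisfy $n^{-1}\sum_i\tau_i\le\tau$, and put $m=\lceil n/\tau\rceil$. For every countable class $\F$ of bounded measurable functions,
\[
\E\|\widehat\mu_n-\E\widehat\mu_n\|_\F\le200\,\Delta_m(\F).
\]
\end{theorem}

Only the average response time enters. To achieve this, the proof selects influential sites with smaller probability.

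\begin{proof}
If $\tau>n$, then $m=1$ and the claim follows from the triangle inequality. Assume $\tau\le n$, so that $\tau m\le2n$. By monotone convergence we may take $\F$ finite.

Write $\mathbf f(y)=(f(y))_{f\in\F}$, and give $\R^\F$ the maximum norm. Let $\K$ be the closed convex hull of the vectors $\mathbf f(y)-\mathbf f(y')$. This set is symmetric, and its support function at $u$ is the oscillation $\osc\langle u,\mathbf f\rangle$ over $\Sp$. With independent symmetric signs $\eps_l$, put
\[
R_k=\sup_{v_1,\dots,v_k\in\K}\E\Bigl\|\sum_{l\le k}\eps_lv_l\Bigr\|.
\]
The sequence $R_k$ is nondecreasing and subadditive, so $R_k\le(1+k/m)R_m$. Finally, let $\xi_i=\mathbf f(X_i)-\E\mathbf f(X_i)\in\K$ and $S=\sum_i\xi_i$. We must bound $\E\|S\|/n$.

\paragraph{Step 1: The Poisson equation.}
Regard $S$ as a function on $\Sp^n$. The law of $X$ is $P$-invariant, so each coordinate of $P^kS$ has mean zero and is bounded by the sum of its $n$ oscillations. Thus $G=n^{-1}\sum_{k\ge0}P^kS$ converges uniformly. The functions $g_i=G-\E_iG$ satisfy
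\[
\E_ig_i=0,\qquad \sum_ig_i=n(I-P)G=S.
\]
For every $u$ we have $\langle u,g_i\rangle\le\osc_i\langle u,G\rangle\le\tau_i\osc\langle u,\mathbf f\rangle$. Hence $g_i\in\tau_i\K$.

\paragraph{Step 2: Selecting sites.}
Put $w_i=\tau_i+\tau$ and $\theta_i=1/w_i$. Note that $\theta_i<1$, since $\tau_i\ge1/n$. Because $w_i-1\ge\tau_i$,
\[
h_i:=\frac{\xi_i}{\theta_i}+\frac{g_i}{1-\theta_i}\in2w_i\K .
\]
Theorem~\ref{thm:convex}, followed by symmetrization given $X$, yields
\[
\E\|S\|\le\E\Bigl\|\sum_i(\eta_i-\theta_i)h_i\Bigr\|\le2\,\E\Bigl\|\sum_i\eps_i\eta_ih_i\Bigr\| .
\]

\paragraph{Step 3: Equalizing the weights.}
Let $k_i=\lceil w_i^2/\tau^2\rceil\le2w_i^2/\tau^2$, and let $\zeta_i$ be a sum of $k_i$ new independent signs. Khintchine's inequality with its best constant \cite{Sz} gives $\E|\zeta_i|\ge\sqrt{k_i/2}$. Hence $h_i/\E|\zeta_i|\in2\sqrt2\,\tau\K$. Since $\zeta_i$ has the law of $\eps_i|\zeta_i|$, Jensen's inequality gives
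\[
\E\Bigl\|\sum_i\eps_i\eta_ih_i\Bigr\|\le\E\Bigl\|\sum_i\eta_i\zeta_i\frac{h_i}{\E|\zeta_i|}\Bigr\|\le2\sqrt2\,\tau\,\E R_V,\qquad V=\sum_i\eta_ik_i .
\]
Here $\E V\le2\tau^{-2}\sum_iw_i\le4n/\tau\le4m$. Therefore
\begin{equation}\label{eq:R}
\E\|S\|\le20\sqrt2\,\tau R_m .
\end{equation}

\paragraph{Step 4: From signs to independent samples.}
By convexity and continuity, the supremum defining $R_m$ may be restricted to vectors $v_l=\mathbf f(y_l)-\mathbf f(y_l')$. Given such vectors, let $\nu=(2m)^{-1}\sum_l(\delta_{y_l}+\delta_{y_l'})$. The $s$th draw from $\nu$ is specified by a uniform index $I_s$ and a sign $\eps_s$. Then $m(\widehat\nu_m-\nu)(\mathbf f)$ equals $\frac12\sum_s\eps_sv_{I_s}$ plus a function of the indices. By symmetry in the signs,
\[
m\Delta_m(\F)\ge\tfrac12\,\E\Bigl\|\sum_s\eps_sv_{I_s}\Bigr\| .
\]
By Jensen's inequality, the right side does not increase if we keep only the first occurrence of each index and then average over the set of indices that occur. Each index occurs with probability $1-(1-1/m)^m\ge1-1/e$. Thus $R_m\le2m\Delta_m(\F)/(1-1/e)$. Insert this in \eqref{eq:R}, and use $\tau m\le2n$ and $80\sqrt2/(1-1/e)<200$.
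\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:ess}]
We use Dobrushin's oscillation estimate \cite{Dob,Wu}. Changing $x_j$ first in the integrand and then in the kernel shows that
\[
\osc_j(\E_iG)\le\osc_jG+C_{ij}\osc_iG\quad(j\ne i),\qquad \osc_i(\E_iG)=0 .
\]
So the vector of oscillations of $PG$ is at most $B$ times that of $G$, where $B=(1-\frac1n)I+\frac1nC^{\mathsf T}$. Since $n^{-1}\sum_kB^k=(I-C^{\mathsf T})^{-1}$, H\"older's inequality gives
\[
\sum_i\tau_i\le\langle\one,(I-C)^{-1}\one\rangle\le\frac n{1-\alpha}.
\]
Apply Theorem~\ref{thm:response} with $\tau=1/(1-\alpha)$.
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{The P\'olya urn}

Let $n\ge2$, and draw $X_{k+1}$ from $(c\nu+\sum_{j\le k}\delta_{X_j})/(c+k)$ for $0\le k<n$. The resulting field is exchangeable with marginal $\nu$ \cite{BM}, and its full conditionals are those of Example~3. For $i\ne j$ we have $C_{ij}=1/(c+n-1)$, so every $\ell^r$ norm of $C$ equals
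\[
\alpha=\frac{n-1}{c+n-1}.
\]
Varying $c$ gives every $\alpha\in(0,1)$.

If $f_i=f$ and $\nu(f)=0$, then $A=\alpha S$. By \eqref{eq:var},
\[
\Var\tS=\Bigl(\tfrac34+\bigl(\alpha-\tfrac12\bigr)^2\Bigr)\Var S .
\]
Theorem~\ref{thm:main}(a) is therefore an equality at $\alpha=\frac12$, for every $n\ge2$ and every $f\in L^2(\nu)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:ess}]
By exchangeability, every $X_j$ with $j>m$ has conditional law $(c\nu+m\widehat\mu_m)/(c+m)$ given $X_1,\dots,X_m$. Hence
\[
\E[\widehat\mu_n-\nu\mid X_1,\dots,X_m]=\kappa(\widehat\mu_m-\nu),\qquad \kappa=\frac{m(c+n)}{n(c+m)} .
\]
Since $c/(c+n)\le1-\alpha\le m/n$,
\[
\frac1\kappa=\frac nm\cdot\frac c{c+n}+\frac n{c+n}\le2 .
\]
Each draw from the urn either is new or copies an earlier one, and this pattern is independent of the new values. Thus $\widehat\mu_m$ has the law of $\sum_{j\le m}W_j\delta_{Y_j}$, where the $Y_j$ are independent with law $\nu$ and $W$ is an independent probability vector. Permuting $W$ at random, we may assume $\E W_j=1/m$. Two applications of Jensen's inequality give
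\[
\E\|\widehat\mu_n-\nu\|_\F\ge\tfrac12\,\E\|\widehat\mu_m-\nu\|_\F\ge\tfrac12\,\E\|\widehat\nu_m-\nu\|_\F .
\]
Take the supremum over $\nu$.
\end{proof}

\subsection{A tree of configurations}

We show that the exponent in Theorem~\ref{thm:main}(c) is optimal. Fix an integer $r\ge2$ and let $J=r^2$. For real $s\ge r$ and integers $r<j\le J$, put
\[
k(s)=\sqrt{2(r^2+s^2)},\quad I(s)=k(s)-s-r,\quad k_j=\lceil k(j)\rceil,\quad u_j=I(j)-I(j-1).
\]
The function $I$ is convex, $I(r)=0$, $0\le I'<1$, and $k(s)I'(s)=2s-k(s)$. In particular $0\le u_j\le1$, and
\begin{equation}\label{eq:tree}
k_ju_j\ge k(j-1)I'(j-1)\ge2j-2-k(j).
\end{equation}

Take $n=J+k_J$ sites with values in $\{0,\dots,J\}$. The allowed configurations form a tree. Its root, at level $J$, is the zero configuration. A configuration at level $j>r$ has $k_j$ children at level $j-1$. Each child is obtained by writing the label $J-j+1$ in one of the first $k_j$ zero coordinates. For a parameter $M>0$, give each configuration at level $j$ probability proportional to $e^{-MI(j)}$. The normalizing constant lies between $1$ and the size of the tree, which does not depend on $M$. Let $f_i(y)=MJ/n-M\one\{y\ne0\}$, so that $S=Mj$ at level $j$.

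The labels of an allowed configuration are distinct and consecutive. A change at one site can therefore lead only to the parent or to a child. At level $j>r$, each of the $k_j$ eligible zero coordinates stays zero in $\tX$ with probability at most $e^{-Mu_j}$, and otherwise lowers the sum by $M$. The coordinate with the largest label may raise the sum by $M$. All other coordinates are fixed. Thus
\[
\tE e^{\tS}\le e^{M(j+1)}\bigl(2e^{-Mu_j}\bigr)^{k_j},\qquad \tE e^{-\tS}\le e^{M(k_j-j)}.
\]
By \eqref{eq:tree}, $j+1-k_ju_j-I(j)\le r+3$. Also $k_j-j-I(j)\le r+1$. At level $r$ we have $Mr\le\tS\le M(r+1)$. Consequently,
\[
\limsup_{M\to\infty}\frac1M\log\E e^{\pm\tS}\le r+3,\qquad
\lim_{M\to\infty}\frac1M\log\E e^{xS}=\max_{r\le j\le J}\bigl(xj-I(j)\bigr).
\]
Divide by $r$ and let $r\to\infty$. Any exponent that is valid in (c) at $x>0$ must be at least
\[
\sup_{s\ge1}\Bigl(1+(1+x)s-\sqrt{2(1+s^2)}\Bigr)=
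\begin{cases}1-\sqrt{1-2x-x^2},&x\le\sqrt2-1,\\ \infty,&x>\sqrt2-1.\end{cases}
\]

\subsection{Limits of the comparison}\label{sec:limits}

\paragraph{Moments below two.}
Let $X=0$ with probability $\delta$. Otherwise, let one uniformly chosen coordinate be a symmetric sign and let the rest be zero. Take $f_i(y)=y$, so that $\E|S|^p=1-\delta$.

Given $X_{-i}\ne0$, we have $X_i=0$. Given $X_{-i}=0$, the variable $X_i$ is symmetric and is nonzero with probability at most $1/(n\delta)$. Hence $\tE|\tS|^p\le1/(n\delta)$ on $\{X\ne0\}$, and $\tE\tS^2\le1/\delta$ on $\{X=0\}$. For $0<p<2$,
\[
\E|\tS|^p\le\frac1{n\delta}+\delta^{1-p/2}.
\]
With $\delta=n^{-1/2}$ this tends to zero, while $\E|S|^p\to1$. The proof of Theorem~\ref{thm:main} is now complete.

The same example rules out a comparison of tail probabilities. It also shows that Theorem~\ref{thm:main}(b) does not extend to arbitrary norms. Indeed, place the sums of $k$ independent copies of the field in the coordinates of $\ell^1_k$, and apply the law of large numbers.

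\paragraph{One-sided conditionals.}
Let $(X_i)_{i\ge0}$ be the stationary simple random walk on a finite $D$-regular graph of girth greater than $2n$. Such graphs exist for all $D\ge3$ \cite{ES}. Let $\F$ consist of the indicators of simple paths with at most $n$ vertices. Put $\xi_i=\mathbf f(X_i)$ and $a_i=\E[\xi_i\mid X_{i-1}]$. A vertex has at most two neighbours on such a path, so $\|a_i\|\le2/D$.

As $D\to\infty$, the trajectory $X_1,\dots,X_n$ is a simple path with probability tending to one. On that event $\|S\|=n$, and every path in $\F$ meets the trajectory in an interval. By Doob's inequality,
\[
\limsup_{D\to\infty}\E\Bigl\|\sum_ia_i+\sum_i\eps_i(2\xi_i-a_i)\Bigr\|\le8\sqrt n .
\]
So for $n>64$ and $\theta_i=\frac12$, the conclusion of Theorem~\ref{thm:convex} fails for the martingale differences $g_i=\xi_i-a_i$.

\section{Conclusion}

Decoupling inequalities do not require an ordering of the variables. One fresh Gibbs update at each site, all made from a common backbone state, produces a conditionally independent field that controls the variance, all higher moments and the exponential moments of additive statistics. The variance constant, the range of moments and the exponential exponent are optimal. We have not determined the best constant for $p>2$, and $15$ is not claimed to be sharp.

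For vector-valued statistics, full conditionals give a convex comparison that conditioning on the past does not. Combined with the Poisson equation of the Gibbs sampler, it shows that $n$ sites with average response time $\tau$ are worth $n/\tau$ independent observations for every class of bounded functions. That comparison is with the worst independent sampling law. Whether it can be made with the marginals of the given field, allowing suitable random weights, is not settled here.

\end{document}
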